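\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\unif}{\mu_{\rm unif}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomize, Test, Punish:\\ Repeated Games with Unknown and Drifting Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
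We study discounted repeated games with hidden actions in which the law of the public signal is only known to lie in a compact convex set, and may change arbitrarily from round to round. The players use a public lottery to prescribe occasional departures from cooperation, which serve as a control group. Suppose that no way of deviating imitates a change in the noise at all prescriptions at once. Then an anytime-valid test sustains an approximate Nash equilibrium, given a stage Nash threat that is valid for every law. If deviations by different players can also be told apart, we obtain an exact Folk Theorem: for patient players, a single strategy profile is a perfect equilibrium for every exogenous sequence of signal laws, even when these laws affect payoffs. The target must be interior, and lie strictly between a pure punishment and a pure reward that are valid for every law.

We then determine the cost of not knowing the noise in social dilemmas with individual full-support records, noise-independent payoffs and a nature that may react to past play. With discount factor $\beta$, the least possible loss is of order $(1-\beta)^{1/2}$ if deviations can be tested without a control group, and of order $(1-\beta)^{1/3}$ if one is needed. If even controls do not identify deviations, the loss in some dilemma does not vanish. The upper bounds are attained by exact equilibria, and the lower bounds hold for all approximate Nash equilibria.
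\end{abstract}

\section{Introduction}

Long-run cooperation with hidden actions relies on statistics. The parties compare the data with what compliance should produce, and react when the two disagree. Capitaine, Scheid, Boursier, Durmus and Jordan (2026) make this explicit in their \emph{test-then-punish} framework, where the null hypothesis is a single known distribution. The Folk Theorem of Fudenberg, Levine and Maskin (1994) needs the same knowledge, since its continuation payoffs are computed from the exact law of the signals.

The two applications that motivate Capitaine et al.\ show how demanding this is. An athlete's biomarkers have a personal baseline that moves with training and health. A firm's accounts move with market conditions that its auditor does not see. In both cases the null is composite and nonstationary. A longer sample does not help, because a little cheating in every round looks like a shift of the baseline. Indeed, Compte and Postlewaite (2013) show that efficiency is incompatible with incentives that must hold on a whole ball of monitoring structures.

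This raises a first question: \emph{which kinds of ignorance about the noise are compatible with a Folk Theorem?} When cooperation survives, there is a second one: \emph{how much does this ignorance cost?}

Our answer to the first question is a randomized experiment. Now and then, a public lottery tells a player \emph{not} to cooperate. Nature fixes the noise before the lottery is drawn, so these rounds form a valid control group however the noise drifts. Comparing the two groups gives a statistic whose mean under compliance is exactly zero. The difficulty is that the players run this experiment on themselves. They must want to obey in the control rounds too, and the rewards that make them obey must be delivered through future play whose value nobody knows. We show that this can be done in exact equilibrium, under versions of the classical identification conditions taken \emph{modulo the directions in which nature can move}.

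Our answer to the second question is a classification into three cases. Table~\ref{tab} compares our constructions. The main contributions are the following.

\begin{enumerate}
\item \textbf{Anytime testing of a drifting null.} If deviations are testable (Condition~\ref{c1}) and there is a stage Nash threat common to all signal laws, test-then-punish controls false alarms over the infinite horizon and is an approximate Nash equilibrium against all deviations (Theorem~\ref{t1}).
\item \textbf{An exact Folk Theorem under arbitrary drift.} If deviations are also attributable (Condition~\ref{c2}), every admissible target is sustained by one pure profile that is an exact equilibrium for all exogenous sequences of signal laws (Theorem~\ref{t2}). When payoffs do not depend on the noise, admissible means interior and above the pure minmax.
\item \textbf{The cost of an unknown null.} For dilemmas with individual full-support records, noise-independent payoffs and adaptive noise, Condition~\ref{c1} is necessary and sufficient for the loss always to vanish. When it holds, the loss is of order exactly $(1-\beta)^{1/2}$ or $(1-\beta)^{1/3}$ (Theorems~\ref{t3} and~\ref{t4}).
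\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llcll}
\toprule
& Equilibrium & Conditions & Payoffs; nature & Order of error\\
\midrule
Anytime (Thm.~\ref{t1}) & approx.\ Nash & 1 & general; exogenous & $\gamma+((1-\beta)\log\frac{2N}{\gamma})^{1/3}$\\
Batch (Thm.~\ref{t2}) & exact & 1, 2 & general; exogenous & $o(1-\beta)$, interior target\\
Per round (Thm.~\ref{t3}) & exact & 1, 2 & noise-invariant; adaptive & $(1-\beta)^{1/3}$, boundary too\\
\bottomrule
\end{tabular}
\caption{The three constructions. Here $\gamma$ bounds the probability of a false alarm.}\label{tab}
\end{table}

\subsection*{Related work}

Statistical reviews in repeated games go back at least to Radner (1985). Our exact constructions borrow two ideas from Fudenberg, Levine and Maskin (1994): keep continuation payoffs in a smooth set, and give incentives by moving along its tangent hyperplanes. When the signal law is known, our conditions reduce to convex-hull forms of their rank conditions, similar to those of Kandori and Matsushima (1998). H\"orner and Takahashi (2016) establish the rate $(1-\beta)^{1/2}$ for a known law, and Sugaya and Wolitzky (2023) bound incentives by $\chi^2$-divergences, as our lower bound also does.

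Several papers relax the assumption of a known environment. The closest is Fudenberg and Yamamoto (2010), who study ex post equilibria when the payoffs and the signal law are drawn once from a finite set. They obtain targets that depend on the learned state, which we do not attempt. Here there may be a continuum of laws, and a new one in every round. Yamamoto (2019) allows a hidden Markov state, with observed actions. Carroll (2021) and Krasikov and Lamba (2023) allow arbitrary sequences of stage games, with the current game and past play observed. Chassang (2013) gives approximately optimal prior-free contracts for a principal who can commit. To our knowledge, no earlier exact Folk Theorem combines hidden actions with arbitrary unobserved drift. Prescribing deviations in order to test players is an idea of Rahman (2012), who uses secret instructions to check a monitor. Our instructions are public, and they serve to cancel out nature.

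On the statistical side, our scores use inverse-probability weights (Horvitz and Thompson, 1952). Zhang, Ramdas and Wang (2024) characterize exact e-values for composite nulls by a span condition, of which Condition~\ref{c1} is a strategic analogue. Gauthier, Bach and Jordan (2026) use e-processes to detect departures from equilibrium play. Our classification parallels the distinction between local and global observability in partial monitoring (Bart\'ok et al., 2014).

\subsection*{Organization}

Section~\ref{s2} gives the model and the two conditions. Section~\ref{s3} treats anytime testing, Section~\ref{s4} the exact Folk Theorem, and Section~\ref{s5} the classification. The proofs are in the appendices.

\section{Setting and Identification}\label{s2}

\paragraph{Notations.} We write $[N]=\{1,\dots,N\}$, $\Delta(\cdot)$ for the set of distributions, $|\cdot|$ for the Euclidean norm or the cardinality, and $e_i$ for the coordinate vectors of $\R^N$. A \emph{direction} is a unit vector of $\R^N$. It is \emph{regular} if it is not of the form $\pm e_i$. The letter $C$ denotes constants that do not depend on $\beta$.

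\subsection{Framework}

There are $N\ge2$ players. Each has a finite set $\cA^i$ of at least two actions, $\cA=\prod_i\cA^i$, and $\cY$ is a finite set of public signals. A \emph{technology} is a map $p:\cA\to\Delta(\cY)$. The players know a compact convex set $\Theta$ of technologies. Each round $t\ge0$ unfolds as follows.
\begin{enumerate}
\item Nature fixes $p_t\in\Theta$.
\item The players observe a fresh public draw, uniform on $[0,1]$.
\item They choose a profile $a_t$, each observing only her own action.
\item A public signal $y_t\sim p_t(\cdot|a_t)$ is observed.
\end{enumerate}
Player $i$ earns $g^i(a_t,y_t)\in[0,1]$, where $g$ is known, and maximizes the expectation of $(1-\beta)\sum_t\beta^tg^i(a_t,y_t)$. The usual model, in which $g^i$ depends only on $(a^i,y)$, is a special case. Let $u_p(a)=\sum_yp(y|a)g(a,y)\in\R^N$, extended linearly to \emph{lotteries} $\mu\in\Delta(\cA)$. Payoffs are \emph{noise-invariant} if $u_p=u$ for all $p\in\Theta$.

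An \emph{exogenous environment} is an arbitrary sequence $(p_t)$ in $\Theta$. An \emph{adaptive environment} lets $p_t$ be any measurable function of the draws, actions and signals of earlier rounds. A strategy maps the draws, past signals and own past actions to a mixed action. A profile is \emph{pure public} if the actions are functions of the draws and past signals. The profiles we consider never depend on the environment, but deviations may be tailored to it.

\begin{definition}
In a given environment, a profile is an \emph{$\varepsilon$-Nash equilibrium} if no player gains more than $\varepsilon$ by deviating. A pure public profile is an \emph{exact equilibrium} if no player gains anything by deviating, after any history of draws, actions and signals.
\end{definition}

A profile that is an exact equilibrium in every exogenous environment is sequentially rational for every exogenous random process $(p_t)$, whatever the players privately know about it. This covers hidden Markov chains, long memory and structural breaks.

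\subsection{Testing a composite null}

The public draw selects a recommendation $r\in\cA$ from a lottery. We view a technology as the array $p(r,y)=p(y|r)$, with rows indexed by $r$, and write $\ip fx=\sum_{r,y}f(r,y)x(r,y)$. For $a\ne r^i$, let $\delta^i_{p,r,a}$ be the array that equals $p(\cdot|a,r^{-i})-p(\cdot|r)$ on row $r$ and vanishes on the other rows. Define
\[
\cD^i=\conv\{\delta^i_{p,r,a}:p\in\Theta,\ r\in\cA,\ a\ne r^i\},\qquad
\cN=\operatorname{span}\{p-p':p,p'\in\Theta\}.
\]
The compact set $\cD^i$ collects the traces that disobedience by player $i$ can leave. The subspace $\cN$ collects the traces that nature can leave.

\begin{condition}[Testability]\label{c1}
$\cD^i\cap\cN=\varnothing$ for every $i$.
\end{condition}

\begin{condition}[Attribution]\label{c2}
$(\cD^i+s\,\cD^j)\cap\cN=\varnothing$ for all $i\ne j$ and $s\in\R$.
\end{condition}

We say that a condition holds \emph{at} $c\in\cA$ if it holds when only the deviations $\delta^i_{p,c,a}$ are used and all arrays are restricted to row $c$. Condition~\ref{c1} allows a deviation from $c$ to look exactly like a change in the noise, as long as the player cannot also fake the effect of that change on the other rows. It fails if $\Theta$ contains a full-dimensional ball, in line with Compte and Postlewaite (2013).

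A \emph{score} is an array $x\in\R^{\cA\times\cY}$. It is \emph{calibrated} if $\ip px=0$ for all $p\in\Theta$, and it \emph{detects} $i$ if $\ip\delta x\le-1$ for all $\delta\in\cD^i$. Suppose that $r$ is drawn from a full-support lottery $\mu$, player $i$ plays $a$ with probability $\sigma(a|r)$, and the others obey. Then
\begin{equation}\label{ipw}
\E\Big[\frac{x(r,y)}{\mu(r)}\Big]=\ip px+\sum_{r}\sum_{a\ne r^i}\sigma(a|r)\,\ip{\delta^i_{p,r,a}}{x}.
\end{equation}
For a calibrated score the first term vanishes, whichever technology nature has chosen.

\begin{lemma}\label{l1}
(i) Under Condition~\ref{c1}, each player $i$ is detected by a calibrated score $x^i$.

(ii) Under Conditions~\ref{c1} and~\ref{c2}, for each regular direction $\lambda$ these scores can be chosen with $\sum_i\lambda^ix^i=0$. They can be taken uniformly bounded on any compact set of regular directions.

If the conditions hold at $c$, the same is true for scores that are supported on row $c$ and detect the deviations from $c$.
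\end{lemma}

We speak of \emph{individual records} if $\cY=\prod_i\cY^i$ and $\Theta=\conv\{q^1\otimes\dots\otimes q^N:q^i\in\Theta^i\}$, where each $\Theta^i$ is a compact convex set of maps $\cA^i\to\Delta(\cY^i)$. Let $\cD^i_\circ,\cN^i_\circ\subset\R^{\cA^i\times\cY^i}$ be defined as above for the one-player model $\Theta^i$.

\begin{lemma}\label{l2}
With individual records, Condition~\ref{c1} holds if and only if $\cD^i_\circ\cap\cN^i_\circ=\varnothing$ for all $i$, and it implies Condition~\ref{c2}. The same is true of the conditions at $c$.
\end{lemma}

\begin{example}[A drifting baseline]\label{e1}
Each player complies ($\mathsf C$) or cheats ($\mathsf D$). Her record is flagged ($y^i=1$) with probability $\theta^i+\alpha\one\{a^i=\mathsf D\}$. The effect $\alpha>0$ is known, and the baseline $\theta^i$ moves freely in a nondegenerate subinterval of $[0,1-\alpha]$. Condition~\ref{c1} fails at $(\mathsf C,\dots,\mathsf C)$. Yet the score $x(\mathsf C,y^i)=-y^i/\alpha$, $x(\mathsf D,y^i)=y^i/\alpha-1$ is calibrated and detects both deviations. So Conditions~\ref{c1} and~\ref{c2} hold, even if the drift is far larger than the effect of cheating.
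\end{example}

\begin{example}[An unknown classifier]\label{e2}
There are $N\ge3$ players with the same action set. A classifier $q$ independently guesses each player's action. All that is known is that $q(a|a)-q(a|a')\ge\alpha>0$ for $a'\neq a$. Thus $\Theta$ is the convex hull of the corresponding $q^{\otimes N}$. Given $i\ne j$, take a third player $k$ and let $x=\one\{y^i=r^i\}-\one\{y^k=r^k\}$. By symmetry $x$ is calibrated. Moreover $\ip\cdot x$ is at most $-\alpha$ on $\cD^i$ and zero on $\cD^j$. Hence both conditions hold.
\end{example}

\section{Approximate Equilibrium Under Drift via Anytime Testing}\label{s3}

The players agree on a target lottery $\mu_\star$. In an exogenous environment its value is
\[
V=(1-\beta)\sum_{t\ge0}\beta^tu_{p_t}(\mu_\star)\in\R^N ,
\]
which they need not know. Fix a level $\gamma\in(0,1)$ and scores $x^i$ from Lemma~\ref{l1}(i). Put
\[
K=|\cA|\max_{i,r,y}|x^i(r,y)|,\qquad \eta=\big((1-\beta)\log(2N/\gamma)\big)^{1/3},\qquad \mu=(1-\eta)\mu_\star+\eta\,\unif ,
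\]
where $\unif$ is uniform on $\cA$. The evidence against player $i$ is the process
\[
E^i_t=\prod_{s<t}\Big(1-\eta^2\,\frac{x^i(r_s,y_s)}{\mu(r_s)}\Big).
\]
Let $\tau$ be the first $t$ with $\max_iE^i_t\ge N/\gamma$. In the \emph{test-then-punish profile}, the players obey $r_t\sim\mu$ for $t<\tau$, and play a fixed mixed profile $b$ from round $\tau$ on.

\begin{theorem}\label{t1}
Assume Condition~\ref{c1} and $\eta\le1/(2K)$. Suppose that, for every $p\in\Theta$, $b$ is a Nash equilibrium of $u_p$ and $u_p(b)\le u_p(\mu_\star)$ coordinatewise. Then:
\begin{enumerate}
\item[(i)] in every adaptive environment, $\Pp(\tau<\infty)\le\gamma$ under the profile;
\item[(ii)] in every exogenous environment, each player's payoff is within $\gamma+\eta$ of $V^i$, and the profile is a $(\gamma+(K^2+3)\eta)$-Nash equilibrium.
\end{enumerate}
\end{theorem}

No restriction is placed on the deviations. The cube root comes from a simple balance. Controls of frequency $\eta$ cost $\eta$. They also give the score a variance of order $1/\eta$, so that deviations of frequency about $\sqrt{(1-\beta)/\eta}$ go unnoticed.

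\section{Exact Equilibrium Under Drift via Batch Testing}\label{s4}

In Theorem~\ref{t1}, a player may still gain by cheating a little, or by cheating a lot after a lucky history. We now remove all such gains. This calls for graded rewards and punishments, and hence for some room around the target.

\begin{definition}\label{adm}
A lottery $\mu_\star$ is \emph{admissible} if:
\begin{enumerate}
\item[(i)] for every $p\in\Theta$, $u_p(\mu_\star)$ lies in the interior of $\conv\,u_p(\cA)$ in $\R^N$;
\item[(ii)] for each $i$ there are pure profiles $\underline a,\bar a$ such that, for every $p\in\Theta$, player $i$ best-responds at both and $u^i_p(\underline a)<u^i_p(\mu_\star)<u^i_p(\bar a)$.
\end{enumerate}
\end{definition}

With noise-invariant payoffs, this says that $u(\mu_\star)$ is interior and gives each player more than her pure minmax $\underline u^i=\min_{a^{-i}}\max_{a^i}u^i(a)$. If all the feasible sets have full dimension, (i) holds for every full-support lottery. Efficient targets that satisfy (ii) can then be approached arbitrarily closely.

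\begin{theorem}\label{t2}
Assume Conditions~\ref{c1} and~\ref{c2}, and let $\mu_\star$ be admissible. There are $C,k>0$ and $\beta_0<1$ such that, for each $\beta\ge\beta_0$, a single pure public profile satisfies the following in every exogenous environment:
\begin{enumerate}
\item[(i)] it is an exact equilibrium;
\item[(ii)] its payoff vector is within $C\exp(-k/\sqrt{1-\beta})$ of $V$.
\end{enumerate}
\end{theorem}

The usual state variable, the continuation payoff, is not available, because it depends on the unknown future of the environment. Instead the players keep a public \emph{ledger} of what each is owed \emph{relative to the target}. Play is divided into batches. In each batch they use a lottery that pays down the ledger, they estimate without bias how much it has actually paid, and they adjust the ledger by their scores.

The estimate must be truncated for the ledger to stay bounded, and truncation distorts incentives. In a regular direction, the scores of Lemma~\ref{l1}(ii) can be made large enough to dominate the distortion. This is impossible for a player whose payoff is being maximized or minimized. For her we design an estimate that can only add to her incentive to obey, and truncate it in a way that preserves this property. She then obeys whether the estimate is counted in full, in part or not at all.

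\begin{corollary}\label{cor}
In Example~\ref{e2}, let the actions be $\mathsf C$ and $\mathsf D$. Each player earns the fraction of the other players who are classified as $\mathsf C$, minus a cost $\chi\in(0,\alpha)$ if she plays $\mathsf C$ herself. For every $\varepsilon>0$ and all $\beta$ close enough to one, a single profile is an exact equilibrium for every exogenous sequence of classifiers, and gives each player within $\varepsilon$ of what permanent cooperation yields along that sequence.
\end{corollary}

In this example neither the error rates nor the returns to cooperation are known, and both may change in every round.

\section{The Cost of an Unknown Null}\label{s5}

In this section payoffs are noise-invariant. The ledger then needs no estimate and can be updated every round. This allows nature to be adaptive, as when past cheating shifts the future baseline.

\begin{theorem}\label{t3}
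Assume Conditions~\ref{c1} and~\ref{c2}, noise-invariant payoffs, and that $\conv\,u(\cA)$ has nonempty interior. Let $v\in\conv\,u(\cA)$ satisfy $\underline u^i<v^i<\max_au^i(a)$ for all $i$. For all $\beta$ close enough to one, a single pure public profile is an exact equilibrium in every adaptive environment, and its continuation payoff at the start of every round is within $C(1-\beta)^{1/3}$ of $v$. If $v=u(c)$ and both conditions also hold at $c$, the bound improves to $C(1-\beta)^{1/2}$.
\end{theorem}

To state the converse, call the game a \emph{dilemma at} $c\in\cA$ if:
\begin{itemize}
\item $\conv\,u(\cA)$ has nonempty interior, and $c$ is the unique maximizer of $\lambda\cdot u$ for some $\lambda$;
\item every unilateral deviation from $c$ is strictly profitable, and $u^i(c)>\underline u^i$ for all $i$.
\end{itemize}
There is a dilemma at every $c$, for instance
\begin{equation}\label{pd}
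u^i(a)=\tfrac14\one\{a^i\ne c^i\}+\tfrac{3}{4(N-1)}\textstyle\sum_{j\ne i}\one\{a^j=c^j\}.
\end{equation}
Let $\cL(\beta)$ be the infimum of the $\varepsilon$ for which some profile is, in every adaptive environment, an $\varepsilon$-Nash equilibrium with payoff within $\varepsilon$ of $u(c)$. Mixed strategies and strategies that depend on own past actions are allowed. Define $\cL_\star(\beta)\ge\cL(\beta)$ in the same way, with exact equilibria in place of $\varepsilon$-Nash equilibria.

\begin{theorem}\label{t4}
Assume individual records, noise-invariant payoffs, and that $\Theta$ contains a technology with full support. As $\beta\to1$:
\begin{enumerate}
\item[(i)] If Condition~\ref{c1} holds, and also holds at $c$, then $\cL(\beta)\asymp\cL_\star(\beta)\asymp(1-\beta)^{1/2}$ in every dilemma at $c$.
\item[(ii)] If Condition~\ref{c1} holds, but fails at $c$, then $\cL(\beta)\asymp\cL_\star(\beta)\asymp(1-\beta)^{1/3}$ in every dilemma at $c$.
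\item[(iii)] If Condition~\ref{c1} fails, there is a profile $c$ such that $\liminf\cL(\beta)>0$ in every dilemma at $c$. This remains true if only exogenous environments are considered.
\end{enumerate}
Without individual records, the three lower bounds still hold for pure public profiles.
\end{theorem}

Example~\ref{e1} displays all three cases, with probabilities kept inside $(0,1)$. If the baseline is known, the loss in the prisoner's dilemma has order $(1-\beta)^{1/2}$. If the baseline can drift in an interval, however short or long, the order is $(1-\beta)^{1/3}$. If the effect $\alpha$ can vary independently as well, cheating looks like a change in the noise on both rows, and the loss does not vanish. In the first two cases, weakening exact equilibrium to approximate Nash equilibrium gains at most a constant factor.

\section{Conclusion}

Exact enforcement does not require the players to know the law of their data, or that law to be stable. Under our conditions a randomized control group can replace this knowledge, and the players willingly supply it. In the dilemmas of Section~\ref{s5}, the need for controls changes the exponent of the loss from $1/2$ to $1/3$.

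Some questions remain. Our punishments in exact equilibrium are pure, and the target lottery does not adapt to the environment. We have not shown that Condition~\ref{c2} is necessary. Finally, the lower bound with exponent $1/3$ uses an adaptive nature, and we do not know the optimal exponent under exogenous drift.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bart\'ok, G., Foster, D., P\'al, D., Rakhlin, A., Szepesv\'ari, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research} 39.

Capitaine, A., Scheid, A., Boursier, E., Durmus, A., Jordan, M. I. (2026). Test-then-punish: a statistical approach to repeated games. arXiv:2603.05619.

Carroll, G. (2021). Dynamic incentives in incompletely specified environments. Working paper.

Chassang, S. (2013). Calibrated incentive contracts. \emph{Econometrica} 81.

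Compte, O., Postlewaite, A. (2013). Folk theorems, second version. PIER Working Paper 13-022.

Fudenberg, D., Levine, D., Maskin, E. (1994). The folk theorem with imperfect public information. \emph{Econometrica} 62.

Fudenberg, D., Yamamoto, Y. (2010). Repeated games where the payoffs and monitoring structure are unknown. \emph{Econometrica} 78.

Gauthier, E., Bach, F., Jordan, M. I. (2026). Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427.

H\"orner, J., Takahashi, S. (2016). How fast do equilibrium payoff sets converge in repeated games? \emph{Journal of Economic Theory} 165.

Horvitz, D., Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association} 47.

Kandori, M., Matsushima, H. (1998). Private observation, communication and collusion. \emph{Econometrica} 66.

Krasikov, I., Lamba, R. (2023). Uncertain repeated games. Working paper.

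Radner, R. (1985). Repeated principal-agent games with discounting. \emph{Econometrica} 53.

Rahman, D. (2012). But who will monitor the monitor? \emph{American Economic Review} 102.

Sugaya, T., Wolitzky, A. (2023). Monitoring versus discounting in repeated games. \emph{Econometrica} 91.

Yamamoto, Y. (2019). Stochastic games with hidden states. \emph{Theoretical Economics} 14.

Zhang, Z., Ramdas, A., Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. \emph{Annals of Statistics} 52.

}

\appendix

\section{Proofs on scores}

\begin{proof}[Proof of Lemma~\ref{l1}]
If a compact convex set is disjoint from a subspace, some linear functional vanishes on the subspace and is at most $-1$ on the set.

(i) Apply this to $\cD^i$ and $\cN$ to get $x^i$. Since $x^i\perp\cN$, the number $\ip p{x^i}$ does not depend on $p\in\Theta$. Subtracting $\ip p{x^i}/|\cA|$ from every entry makes $x^i$ calibrated. This does not affect $\ip\delta{x^i}$, because the entries of $\delta$ sum to zero.

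(ii) In $(\R^{\cA\times\cY})^N$, consider the compact convex set and the subspace
\[
\{(\alpha_i\delta^i)_i:\alpha\in\Delta([N]),\ \delta^i\in\cD^i\},\qquad
\{(n^i+\lambda^if)_i:n^i\in\cN,\ f\in\R^{\cA\times\cY}\}.
\]
Suppose they meet, so that $\alpha_i\delta^i-\lambda^if\in\cN$ for all $i$. Take $i$ with $\alpha_i>0$. As $\lambda$ is regular, there is $j\ne i$ with $\lambda^j\ne0$. Eliminating $f$ gives
\[
\delta^i-\frac{\lambda^i\alpha_j}{\lambda^j\alpha_i}\,\delta^j\in\cN,
\]
contrary to Condition~\ref{c2}. So the two sets are disjoint. Separation gives $x=(x^i)_i$ such that $x^i\perp\cN$, $x^i$ detects $i$, and $\lambda\cdot x=0$. Subtract constants as in (i). Their $\lambda$-weighted sum is $\ip p{\lambda\cdot x}/|\cA|=0$, so the identity $\lambda\cdot x=0$ is preserved.

For a direction $\lambda'$, put $x'=2(x-\lambda'(\lambda'\cdot x))$. Its coordinates are calibrated and $\lambda'\cdot x'=0$. Since $\lambda'\cdot x=(\lambda'-\lambda)\cdot x$, the score $x'^i$ detects $i$ for all $\lambda'$ near $\lambda$. A finite cover gives the uniform bound.

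For the conditions at $c$, run the same argument with the single row $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Suppose $\cD^i_\circ\cap\cN^i_\circ=\varnothing$. As above, the one-player model has a calibrated score $x^i(r^i,y^i)$ that detects $i$. Viewed as a function of $(r,y)$, it is still calibrated. The functional $\ip\cdot{x^i}$ is at most $-1$ on $\cD^i$, and it is zero on $\cD^j$ for $j\ne i$. If this holds for all $i$, both conditions follow.

Conversely, fix $q^j\in\Theta^j$ for $j\ne i$. The linear map $f\mapsto f(r^i,y^i)\prod_{j\ne i}q^j(y^j|r^j)$ sends $\cN^i_\circ$ into $\cN$, and sends $\cD^i_\circ$ into $|\cA^{-i}|\,\cD^i$. So a point of $\cD^i_\circ\cap\cN^i_\circ$ yields a point of $\cD^i\cap\cN$. The argument at $c$ is the same with one row.
\end{proof}

\section{Proof in the anytime setting}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $Z^i_t=-x^i(r_t,y_t)/\mu(r_t)$, and let $\mathcal F_t$ contain everything that precedes the draw of round $t$, including $p_t$. Since $\mu\ge\eta/|\cA|$, on $\{t<\tau\}$ we have, whatever the actions,
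\[
|\eta^2Z^i_t|\le K\eta\le\tfrac12,\qquad \E[(Z^i_t)^2\mid\mathcal F_t]\le K^2/\eta .
\]

(i) Under the profile, \eqref{ipw} shows that $E^i_{t\wedge\tau}$ is a nonnegative martingale starting at one. By Ville's inequality it reaches $N/\gamma$ with probability at most $\gamma/N$. Sum over $i$.

(ii) Let player $i$ use any strategy, and put $D_t=\one\{t<\tau,\ a^i_t\ne r^i_t\}$. By \eqref{ipw}, $\E[Z^i_t\mid\mathcal F_t]\ge\E[D_t\mid\mathcal F_t]$ on $\{t<\tau\}$. Let $\ell_t=\log E^i_{t\wedge\tau}$. As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\E[\ell_{t+1}-\ell_t]\ge\eta^2\,\E D_t-K^2\eta^3 .
\]
Also $\ell_0=0$, $|\ell_t|\le t$ and $\ell_t\le\log(2N/\gamma)$. Therefore
\[
\sum_t\beta^t(\ell_{t+1}-\ell_t)=(1-\beta)\sum_t\beta^t\ell_{t+1}\le\log(2N/\gamma).
\]
Combining the two displays and using the definition of $\eta$,
\[
(1-\beta)\sum_t\beta^t\,\E D_t\le(K^2+1)\eta .
\]
Given $\mathcal F_t$, the deviator's expected stage payoff is at most $u^i_{p_t}(\mu_\star)+\eta+\E[D_t\mid\mathcal F_t]$ if $t<\tau$. It is at most $u^i_{p_t}(b)\le u^i_{p_t}(\mu_\star)$ otherwise. Her total payoff is thus at most $V^i+(K^2+2)\eta$. By (i), following the profile gives a payoff between $V^i-\eta-\gamma$ and $V^i+\eta$.
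\end{proof}

\section{Proofs in the batch setting}

Write $G_p(\mu)=u_p(\mu)-u_p(\mu_\star)$, and let $\E_{p,\mu}$ be the expectation over $r\sim\mu$ and $y\sim p(\cdot|r)$. If $\mu$ has full support, the vector
\[
\hat G(r,y)=\Big(1-\frac{\mu_\star(r)}{\mu(r)}\Big)g(r,y)
\]
satisfies $\E_{p,\mu}\hat G=G_p(\mu)$ for every $p$.

\begin{lemma}[Plans]\label{l3}
Under the assumptions of Theorem~\ref{t2}, for every direction $\lambda$ there are a full-support lottery $\mu$, maps $X:\cA\times\cY\to\R^N$ and $\zeta:\cA\times\cY\to\R$, and numbers $\kappa,m>0$ such that, for all $p\in\Theta$:
\begin{enumerate}
\item[(a)] $\lambda\cdot X\le\kappa$ everywhere;
\item[(b)] $\E_{p,\mu}[X+\lambda\zeta]=-G_p(\mu)$;
\item[(c)] $\E_{p,\mu}\,\zeta\le-3\kappa$;
\item[(d)] for all $j$, $r$, $a\ne r^j$ and $s\in[0,1]$,
\[
u^j_p(a,r^{-j})-u^j_p(r)+\ip{\delta^j_{p,r,a}}{X^j+s\lambda^j\zeta}\le-m .
\]
\end{enumerate}
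\end{lemma}

\begin{proof}
\emph{Regular directions.} By Definition~\ref{adm}(i) and compactness, $\min_p\max_\mu\lambda\cdot G_p(\mu)>0$. The function $\lambda\cdot G_p(\mu)$ is affine in each variable, and both variables range over compact convex sets. The minimax theorem gives one lottery that makes it positive for all $p$. After a small perturbation, this lottery $\mu$ has full support and $\lambda\cdot G_p(\mu)\ge3\kappa>0$ for all $p$. Take $x$ from Lemma~\ref{l1}(ii) and set
\[
\zeta=-\lambda\cdot\hat G,\qquad X=Mx/\mu-\hat G+\lambda(\lambda\cdot\hat G).
\]
Then $\lambda\cdot X=0$, and (b) and (c) hold. In (d), the term $Mx^j/\mu$ contributes at most $-M$. All other terms are bounded independently of $M$. So (d) holds for large $M$.

\emph{Directions $\lambda=\sigma e_i$, with $\sigma=\pm1$.} Let $\hat a$ be the profile $\bar a$ of Definition~\ref{adm}(ii) if $\sigma=1$, and $\underline a$ if $\sigma=-1$. Choose $\kappa>0$ with $\sigma G^i_p(\hat a)\ge4\kappa$ for all $p$. Take scores from Lemma~\ref{l1}(i). For $\pi\in(0,1)$, put
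\[
\mu=(1-\pi)\hat a+\pi\unif,\qquad \pi'=\frac{2\pi}{|\cA|},\qquad
n(r)=\frac{\pi'\max_y|x^i(r,y)|}{\mu(r)},\qquad \bar n=\sum_r\mu(r)n(r).
\]
Since $\bar n=O(\pi)$, we can fix $\pi\le\kappa$ with $\bar n\le\kappa$. Then $\sigma G^i_p(\mu)\ge3\kappa$ for all $p$. Set
\[
X^i=\frac{\pi'x^i}{\mu}-\sigma(n-\bar n),\qquad
\zeta=\sigma\Big(\frac{Mx^i}{\mu}-\hat G^i\Big),\qquad
X^j=\frac{Mx^j}{\mu}-\hat G^j\quad(j\ne i).
\]
We have $\sigma X^i\le\bar n\le\kappa$, which is (a). We also have $\E_{p,\mu}X^i=0$, and (b) and (c) follow.

For large $M$, (d) holds for $j\ne i$ as before, and $\ip\delta{\sigma\zeta}\le0$ for all $\delta\in\cD^i$. It therefore suffices to check (d) for player $i$ at $s=0$. The term $n(r)-\bar n$ does not depend on $y$ and contributes nothing. If $r=\hat a$, the stage gain is at most zero and the score contributes at most $-\pi'$. If $r\neq\hat a$, then $\mu(r)=\pi/|\cA|$, so the stage gain is at most $1$ and the score contributes at most $-2$.
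\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Batches have length $L=\lceil(1-\beta)^{-1/2}\rceil$. Put $S=\sum_{t<L}\beta^t$. As $\beta\to1$, we have $\beta^L\to1$ and $S/L\to1$. Time is counted from the start of the current batch.

\emph{Step 1: truncation.} Fix a plan from Lemma~\ref{l3}, and let $B=\max|\zeta|\ge3\kappa$. For $z\in[-B,B]^L$, let $B_0,\dots,B_{L-1}$ be independent variables with values in $\{-B,B\}$ and means $z_0,\dots,z_{L-1}$. Define
\[
F(z)=\E\min\Big\{\sum_{t<L}\beta^tB_t,\ -2\kappa S\Big\}.
\]
The function $F$ is affine in each $z_t$ separately. Its slope in $z_t$ lies in $[0,\beta^t]$, because $\min\{\cdot,-2\kappa S\}$ is nondecreasing and $1$-Lipschitz. The \emph{adjustment} for the batch is
\[
T=\sum_{t<L}\beta^tX(r_t,y_t)+\lambda\,F\big(\zeta(r_0,y_0),\dots,\zeta(r_{L-1},y_{L-1})\big).
\]
By (a), every outcome satisfies $\lambda\cdot T\le-\kappa S$. Also $|T|\le(\max|X|+B)S$.

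Suppose the players obey independent recommendations $r_t\sim\mu$ throughout the batch. The environment is exogenous, so the pairs $(r_t,y_t)$ are independent. Hence the expected value of $F$ is $F(\bar z)$, where $\bar z_t=\E_{p_t,\mu}\zeta\le-3\kappa$. Hoeffding's inequality and $\sum_t\beta^{2t}\le S$ give
\[
0\le\sum_t\beta^t\bar z_t-F(\bar z)=\E\Big(\sum_t\beta^tB_t+2\kappa S\Big)^+\le2BS\exp\Big(-\frac{\kappa^2S}{2B^2}\Big).
\]
Together with (b), this yields
\begin{equation}\label{bias}
\Big|\E T+\sum_{t<L}\beta^tG_{p_t}(\mu)\Big|\le S\,\varepsilon_\beta,\qquad \varepsilon_\beta=C\exp(-k/\sqrt{1-\beta}).
\end{equation}

\emph{Step 2: the ledger.} The plan for $\lambda$ satisfies $\lambda'\cdot T\le-\kappa S/2$ for all $\lambda'$ in a neighborhood of $\lambda$ that does not depend on $\beta$. By compactness of the sphere, there are finitely many plans and constants $\rho,K_0>0$ with the following property. For every direction $\lambda'$, one of these plans satisfies
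\[
\lambda'\cdot T\le-2\rho S\quad\text{and}\quad|T|\le K_0S\quad\text{for all outcomes.}
\]
Take $m$ in (d), and $C,k$ in \eqref{bias}, common to these plans.

Let $W$ be the closed ball of radius $\rho$ around the origin. The ledger starts at $0$. If it equals $w\in W$ at the start of a batch, the players use the plan assigned to $w/|w|$, or any of the plans if $w=0$. They obey its recommendations and then update the ledger to
\begin{equation}\label{ledger}
w'=\beta^{-L}\big(w+(1-\beta)T\big)=w+hD,\qquad h=\frac{1-\beta^L}{\beta^L},\quad D=w+T/S .
\end{equation}
Here $|D|\le\rho+K_0$ and $w\cdot D\le-\rho|w|$. If $|w|\ge\rho/2$, then
\[
|w'|^2\le|w|^2-h\rho^2+h^2(\rho+K_0)^2.
\]
If $|w|\le\rho/2$, then $|w'|\le\rho/2+h(\rho+K_0)$. Since $h\to0$, in both cases $w'\in W$ for $\beta$ close to one, whatever the signals. This defines a pure public profile that does not depend on the environment.

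\emph{Step 3: payoffs.} Fix an exogenous environment. At the start of a batch, let $R$ be the continuation payoff vector minus the continuation value of $\mu_\star$. Let $R'$ be the same quantity one batch later. Then
\[
R=(1-\beta)\sum_{t<L}\beta^tG_{p_t}(\mu)+\beta^L\E R'.
\]
By \eqref{ledger} and \eqref{bias},
\[
|R-w|\le\beta^L\,\E|R'-w'|+(1-\beta^L)\varepsilon_\beta .
\]
Taking the supremum over all batches and all $w\in W$ gives $|R-w|\le\varepsilon_\beta$. At the initial ledger $w=0$ this is (ii).

\emph{Step 4: incentives.} Against a public profile in a fixed exogenous environment, a player faces a discounted decision problem with bounded rewards, whose state is the public history. It is enough to rule out one-shot deviations.

Suppose player $j$ plays $a\ne r^j$ in round $t$ of a batch, after recommendation $r$, and obeys afterwards. The later pairs $(r_{t'},y_{t'})$ of the batch are independent of $y_t$, and their law is unchanged. So the later stage payoffs of the batch are unchanged. Moreover, the conditional expectation of $F$ is affine in $\zeta(r,y_t)$, with slope $s\beta^t$ for some $s\in[0,1]$ that does not depend on $y_t$. By Step 3 and \eqref{ledger}, the change in her payoff, discounted to the start of the batch, is at most
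\[
(1-\beta)\beta^t\Big[u^j_{p_t}(a,r^{-j})-u^j_{p_t}(r)+\ip{\delta^j_{p_t,r,a}}{X^j+s\lambda^j\zeta}\Big]+2\beta^L\varepsilon_\beta
\le\beta^t\big(2\varepsilon_\beta-(1-\beta)m\big).
\]
This is negative for $\beta$ close to one, uniformly over histories and environments.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Payoffs can be rescaled to $[0,1]$, and Example~\ref{e2} gives both conditions. Under $p\in\Theta$, let $d\ge\alpha$ be the increase in the probability of being classified as $\mathsf C$ that results from playing $\mathsf C$. The payoff vector is an affine function of $(\one\{a^j=\mathsf C\})_j$. Its linear part has eigenvalues $d-\chi>0$ and $-\chi-d/(N-1)<0$, so every feasible set has full dimension.

Action $\mathsf D$ is always dominant. Take $\underline a=(\mathsf D,\dots,\mathsf D)$, and let $\bar a$ be the profile in which only player $i$ plays $\mathsf D$. Full cooperation gives her at least $\alpha-\chi$ more than $\underline a$, and exactly $\chi$ less than $\bar a$. Hence every full-support lottery close enough to $(\mathsf C,\dots,\mathsf C)$ is admissible. Apply Theorem~\ref{t2}.
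\end{proof}

\section{Proofs of the rates}

Throughout this appendix payoffs are noise-invariant.

\subsection{Upper bounds}

Put $h=(1-\beta)/\beta$.

\begin{lemma}\label{l4}
Let $W\subset[0,1]^N$ be a closed ball with center $o$ and radius $\rho$. For $w\in W$, let $\lambda=(w-o)/|w-o|$, with any direction chosen if $w=o$. Suppose that for each $w\in W$ there are a full-support lottery $\mu$ and a map $X:\cA\times\cY\to\R^N$ with the following properties, where $n(r)=\max_y(\lambda\cdot X(r,y))^+$ and $s(r)=1+\max_y|X(r,y)|$:
\begin{enumerate}
\item[(a)] $\E_{p,\mu}X=0$ for all $p\in\Theta$;
\item[(b)] $u^j(a,r^{-j})-u^j(r)+\ip{\delta^j_{p,r,a}}{X^j}\le0$ for all $p,j,r$ and $a\ne r^j$;
\item[(c)] $\lambda\cdot(u(\mu)-w)\ge\rho+\sum_r\mu(r)n(r)$;
\item[(d)] $h\sum_r\mu(r)s(r)^2\le\rho^2/(18N)$ and $h\max_rs(r)\le\rho/(18N)$.
\end{enumerate}
Then some pure public profile is an exact equilibrium in every adaptive environment, with all continuation payoffs at the start of a round in $W$.
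\end{lemma}

\begin{proof}
Let $H(r)=9Nh\,s(r)^2/\rho$, and let $\bar n,\bar H$ be the $\mu$-averages of $n,H$. By (d), $\bar H\le\rho/2$ and $H(r)\le s(r)/2$. At ledger $w$ the players obey $r\sim\mu$ and move to $w'=w+hD$, where
\[
D=w-u(\mu)+X(r,y)-\big(n(r)+H(r)-\bar n-\bar H\big)\lambda .
\]
By (c), $\lambda\cdot D\le-H(r)$ and $\bar n+\bar H\le\sqrt N$. Hence $|D|\le2\sqrt N\,s(r)+H(r)\le3\sqrt N\,s(r)$, and so $h|D|^2\le\rho H(r)$. If $|w-o|\ge\rho/2$, then
\[
|w'-o|^2\le|w-o|^2-h\rho H(r)+h^2|D|^2\le|w-o|^2 .
\]
If $|w-o|\le\rho/2$, then (d) gives $h|D|\le\rho/2$. Thus $w'\in W$ for all $(r,y)$.

By (a), $(1-\beta)u(\mu)+\beta\,\E_{p,\mu}w'=w$ for every $p\in\Theta$. By (b), after any recommendation and for every $p$, disobeying cannot raise the expectation of $(1-\beta)u^j+\beta w'^j$. Nature fixes $p_t$ before the draw. So in any adaptive environment, and from any history on, the bounded process
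\[
(1-\beta)\sum_{t'<t}\beta^{t'}u^j(a_{t'})+\beta^tw^j_t
\]
is a martingale under obedience, and a supermartingale under any deviation by $j$. Letting $t\to\infty$ shows that the ledger equals the continuation payoff and that no deviation is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Write $v=u(\mu_\star)$, with $\mu_\star=c$ for the last claim. Fix a ball with center $v_0$ and radius $\rho_0$ inside $\conv\,u(\cA)$. For small $\rho$, let $\phi=3\rho/\rho_0$ and $o=(1-\phi)v+\phi v_0$. The ball $W$ with center $o$ and radius $\rho$ is feasible and lies within $C\rho$ of $v$. We verify the hypotheses of Lemma~\ref{l4}.

\emph{Directions near $\sigma e_i$.} Let $\hat a$ be a pure profile at which $i$ best-responds and earns $\max_au^i(a)$ if $\sigma=1$, or $\underline u^i$ if $\sigma=-1$. With scores from Lemma~\ref{l1}(i), put
\[
\mu=(1-\pi)\hat a+\pi\unif,\qquad X^i=\frac{\pi x^i}{|\cA|\mu},\qquad X^j=\frac{x^j}{\mu}\quad(j\ne i).
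\]
Property (a) holds by calibration. Property (b) holds because $i$ best-responds at $\hat a$, while in every other case the score contributes at most $-1$. If $|\lambda-\sigma e_i|\le\pi$ and $|w-v|\le\pi$, then, with $C$ independent of $\pi$,
\[
\sum_r\mu(r)n(r)\le C\pi,\qquad\lambda\cdot(u(\mu)-w)\ge\sigma(u^i(\hat a)-v^i)-C\pi .
\]
Since $\sigma(u^i(\hat a)-v^i)>0$, we can fix $\pi$ so that (c) holds for all small $\rho$, and all $i$ and $\sigma$. With $\pi$ fixed, $s(r)\le C$.

\emph{Other directions.} These lie in a compact set of regular directions. Take $\mu_\lambda$ with $u(\mu_\lambda)=v_0+\rho_0\lambda$. Put $\eta=\rho/\sqrt N$ and
\[
\mu=(1-\eta)\big((1-\phi)\mu_\star+\phi\mu_\lambda\big)+\eta\,\unif .
\]
Then $u(\mu)$ is within $\rho$ of $o+3\rho\lambda$, so $\lambda\cdot(u(\mu)-w)\ge\rho$. Let $X=x/\mu$, with the uniformly bounded scores of Lemma~\ref{l1}(ii). Then $n=0$, and (a), (b) and (c) hold. As $\mu\ge\eta/|\cA|$, both $\sum_r\mu(r)s(r)^2$ and $\max_rs(r)$ are at most $C/\rho$. Hence (d) holds in all directions for $\rho=Mh^{1/3}$, with $M$ a large constant.

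\emph{The faster rate.} Now $\mu_\star=c$. In the previous paragraph, $\mu(c)\ge1/2$ for small $\rho$, and $\eta/|\cA|\le\mu(r)\le C_1\rho$ for $r\ne c$, where $C_1$ is a constant. Let $x_c$ be the scores supported on row $c$ given by Lemma~\ref{l1}, and use instead
\[
X=(x_c+C_1\rho\,x)/\mu .
\]
Again (a) holds and $n=0$. The first term contributes at most $-1$ to (b) on row $c$ and zero elsewhere. The second contributes at most $-1$ on the other rows and at most zero on row $c$. Now $s(r)\le C$ for all $r$, so (d) holds for $\rho=Mh^{1/2}$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{t4}]
The upper bounds follow from Lemma~\ref{l2} and Theorem~\ref{t3}. In a dilemma, $u^i(c)<\max_au^i(a)$ because deviations from $c$ are profitable.

For the lower bounds, let $\beta\ge1/2$. Fix a profile that, in every adaptive environment, is an $\varepsilon$-Nash equilibrium with payoff within $\varepsilon>0$ of $u(c)$. Since $c$ uniquely maximizes some $\lambda\cdot u$, in every such environment
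\begin{equation}\label{freq}
(1-\beta)\sum_t\beta^t\,\Pp(a_t\ne c)\le C\varepsilon .
\end{equation}
We first treat a general $\Theta$ and a pure public profile. Step 4 extends the argument to arbitrary profiles under individual records.

\emph{Step 1: a deviation and its disguise.} Choose a player $i$, an array $n\in\cN$, and a finite convex combination
\[
\delta=\sum_k\omega_k\,\delta^i_{q_k,\,r_k,\,a_k},\qquad q_k\in\Theta,
\]
whose terms with $r_k=c$ have total weight $\omega>0$. The choice depends on the case.
\begin{itemize}
\item In (i), take any deviation from $c$, and $n=0$.
\item In (ii), Condition~\ref{c1} fails at $c$. Take $\delta$ and $n$ that agree on row $c$.
\item In (iii), take $\delta=n\in\cD^i\cap\cN$, and let $c$ be any $r_k$ with $\omega_k>0$.
\end{itemize}
Let $p^\circ$ be a point of the relative interior of $\Theta$. It has full support. For small fixed $\nu>0$ we can write $p^\circ=\nu\sum_k\omega_kq_k+(1-\nu)q_0$ with $q_0\in\Theta$. For $d\in(0,d_0]$, put
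\[
\tilde p=p^\circ+\nu d\,\delta,\qquad p'=p^\circ+\nu d\,n .
\]
We take the constant $d_0\le1$ small enough that $p'\in\Theta$ and $|\tilde p/p'-1|\le Cd\le1/2$ entrywise.

Let $r_t$ be the action profile that the strategies call for in round $t$. Define
\[
\Lambda_t=\prod_{s<t}\frac{\tilde p(y_s|r_s)}{p'(y_s|r_s)},\qquad
\tau=\inf\{t:\Lambda_t\notin(1/2,2)\}.
\]
We compare two situations.
\begin{itemize}
\item Under $\Pp$, everyone follows the profile. Nature plays $p'$ for $t<\tau$ and $p^\circ$ afterwards. This is an adaptive environment.
\item Under $\Q$, an exogenous environment is drawn in advance. Independently in each round, its index is $k$ with probability $\nu\omega_k$ and $0$ with probability $1-\nu$, and the technology is the corresponding $q_k$ or $q_0$. Player $i$ knows the indices. If $t<\tau$, the index is $k\ne0$ and $r_t=r_k$, she plays $a_k$ with probability $d$. In every other case she obeys.
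\end{itemize}
Under $\Q$, given $r_t$ and the past draws, prescribed actions and signals, the signal has law $\tilde p(\cdot|r_t)$ before $\tau$ and $p^\circ(\cdot|r_t)$ afterwards. So on the draws and prescribed actions up to round $t$ and the signals before round $t$, the density of $\Q$ with respect to $\Pp$ is $\Lambda_{t\wedge\tau}\le3$. By \eqref{freq},
\begin{equation}\label{freqQ}
(1-\beta)\sum_t\beta^t\,\Q(r_t\ne c)\le C\varepsilon .
\end{equation}

\emph{Step 2: the deviation lasts.} Let $T=\lceil1/(1-\beta)\rceil$. Under $\Pp$, the process $\Lambda_{t\wedge\tau}$ is a martingale. Its increments are at most $Cd$ in absolute value. They vanish in rounds where $\delta$ and $n$ agree on row $r_t$. Since $\beta^t\ge1/4$ for $t<T$, orthogonality of the increments and \eqref{freq} give
\[
\E_\Pp(\Lambda_{T\wedge\tau}-1)^2\le
\begin{cases}
Cd^2/(1-\beta)&\text{in case (i)},\\
Cd^2\varepsilon/(1-\beta)&\text{in case (ii)},\\
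0&\text{in case (iii)}.
\end{cases}
\]
By Chebyshev's inequality, $\Q(\tau\le T)\le3\,\Pp(\tau\le T)\le12\,\E_\Pp(\Lambda_{T\wedge\tau}-1)^2$. With a small constant $d_1\in(0,d_0]$, choose respectively
\begin{equation}\label{dchoice}
d=d_1\sqrt{1-\beta},\qquad d=d_1\min\{1,\sqrt{(1-\beta)/\varepsilon}\},\qquad d=d_1 .
\end{equation}
Then $\Q(\tau\le T)\le1/2$. As $1-\beta^T\ge1/2$, we obtain
\[
(1-\beta)\sum_t\beta^t\,\Q(t<\tau)\ge\tfrac14 .
\]

\emph{Step 3: the deviation pays.} Let $\Gamma>0$ be the smallest gain from a unilateral deviation at $c$. In a round with $t<\tau$ and $r_t=c$, player $i$ deviates with probability $\nu\omega d$. In a round with $r_t\ne c$, she earns at least $u^i(c)-1$. By Step 2 and \eqref{freqQ}, her payoff under $\Q$ is at least
\[
u^i(c)+\tfrac14\Gamma\nu\omega d-C\varepsilon .
\]
For each realization of the indices, the environment is exogenous and her behavior is a legitimate deviation. So her payoff is at most $u^i(c)+2\varepsilon$ for each realization, and hence on average. It follows that $d\le C\varepsilon$.

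By \eqref{dchoice}, $\varepsilon$ is at least a positive constant times $(1-\beta)^{1/2}$, $(1-\beta)^{1/3}$ and $1$ in the three cases. In case (iii), $\tau=\infty$ and the environment under $\Pp$ is constant, so only exogenous environments were used.

\emph{Step 4: arbitrary profiles under individual records.} Purity and publicness were used only so that player $i$ could observe $r_t$ and compute $\tau$. With individual records, fix the technologies of the other players. By Lemma~\ref{l2}, the choices in Step 1 can be made in the one-player model $\Theta^i$, with $c^i$ as the distinguished row. In case (iii), complete $c^i$ to a profile $c$ arbitrarily.

The deviation and $\Lambda_t$ then depend only on player $i$'s own prescribed actions and her own record. She generates the prescribed actions by running her original strategy as if she had obeyed it. The strategies therefore contribute the same factors to $\Pp$ and $\Q$, and the density is still $\Lambda_{t\wedge\tau}$. In case (ii) its increments vanish whenever $r^i_t=c^i$, and in particular whenever $r_t=c$. Steps 2 and 3 apply unchanged.
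\end{proof}

\end{document}
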